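# The Price of Training Local Volt/Var Curves Separately on Linearized Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Volt/Var curves are often learned by solving an optimal reactive power flow (ORPF) problem in many scenarios and fitting the curve of each distributed energy resource (DER) to its own share of the solutions. We ask how much closed-loop accuracy this separation costs. We use linearized power flow and nonincreasing curves with no prescribed slope limit. The error is the root-mean-square distance from the equilibrium to the ORPF solution in the reactance norm, and it is compared with that of the best local curves for the same data. The answer depends on $\kappa$, the condition number of the reactance matrix after optimal diagonal scaling. On every network, the best ratio that separate training can guarantee over all data sets lies between $\frac12\sqrt{1+\kappa}$ and $\sqrt\kappa$. Least squares guarantees no finite ratio, even for one DER. Sorting the voltages and the reactive powers, which needs no network model, guarantees $1+\sqrt{2\kappa}$. Joint training by one convex program guarantees $1+\frac12(\kappa^{1/4}-\kappa^{-1/4})$. These upper bounds hold up to an arbitrarily small additive tolerance. Unless P = NP, no polynomial-time method improves the exponent $1/4$ on all radial feeders.

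## I. Introduction

A DER under local Volt/Var control sets its reactive power from its own voltage. Yuan, Cavraro, Singh and Cortés [1] design such controllers from data. They solve an ORPF problem in many scenarios, split the solutions into one planar point cloud per DER, and fit a nonincreasing *equilibrium function* to each cloud by least squares. An incremental update then brings the grid to a point that lies on all the fitted curves.

The clouds need not lie on nonincreasing curves, a difficulty that [1] calls *data inconsistency*. The equilibrium then misses the ORPF solution for two reasons. Part of the error is unavoidable for any local curves. The rest comes from training, because each curve is fitted alone, at voltages that the closed loop will not reproduce. This paper asks how large the second part must be.

#### Literature Review

Regression on optimal power flow solutions is also used in [3], [4], and [5] gives the surrogates an additional local input. Other works optimize the equilibrium directly, by projected gradient descent [6], mixed-integer programming [7], or neural networks that emulate the dynamics [7], [8]. These methods either search locally or scale poorly. Local control is compared with control that uses communication in [9]. We know of no earlier bound on the ratio between the mean-square closed-loop error of an efficient training method and that of the best local curves.

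The equilibrium solves a convex problem determined by the curves [10]. Training is therefore a case of inverse optimization with noisy data, which is NP-hard in general [11]. That fact does not determine how well the Volt/Var case can be approximated.

We borrow several tools. Matching quantiles is the idea behind uncoupled isotonic regression [12], and the contraction property of sorting is used for estimation in [13]. The gap function in Lemma A.1 is due to Fitzpatrick [14] and serves as a training loss in [15]. Our hardness proof starts from a theorem of Guruswami and Lee [16].

#### Statement of Contributions

For the linearized model and the error defined in Section II, we prove the following.

- The least-squares fit can be worse than the best curve by an arbitrary factor, even for one DER. Sorting is within a factor $1+\sqrt{2\kappa}$ when the voltage labels are distinct. For $K$ independent samples with bounded, atomless voltages, the same factor holds out of sample, with an additive term of order $K^{-1/2}$.
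- On every network, no separate procedure guarantees a factor below $\frac12\sqrt{1+\kappa}$, even with the network model and unlimited computation. A separate procedure that uses the model attains $\sqrt\kappa$, up to any additive tolerance.
- A joint second-order cone program attains $1+\frac12(\kappa^{1/4}-\kappa^{-1/4})$, up to any additive tolerance. For every $\nu\in(0,1/4)$, attaining $\kappa^{1/4-\nu}$ on weighted data is NP-hard on suitable fixed radial feeders.

#### Outline

Section II formulates the problem. Sections III and IV treat separate and joint training, and Section V concludes. The proofs are in the appendices.

#### Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_X^2=z^\top Xz$. The symbol $\preceq$ denotes the semidefinite order, and $\mathbf 1$ is the all-ones vector. The index $n$ refers to DERs and $k$ to scenarios.

## II. Grid Modeling and Problem Formulation

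Consider $C$ DERs with reactive powers $q\in\mathcal Q=\prod_n[q_{\min,n},q_{\max,n}]$. Let $v\in\mathbb R^C$ collect the deviations of their voltages from the nominal value. As in [1],

$$v=Xq+\hat v,$$

where $X$ is symmetric positive definite and $\hat v$ depends on the load and generation scenario.

A tuple $\phi=(\phi_1,\dots,\phi_C)$ is *admissible* if each $\phi_n$ is Lipschitz, is nonincreasing, and takes values in $[q_{\min,n},q_{\max,n}]$. These are conditions C1)–C3) of [1]. Each scenario then has a unique equilibrium [1, Prop. III.1],

$$q^\sharp=\phi(v^\sharp),\qquad v^\sharp=Xq^\sharp+\hat v .$$

The incremental controller reaches it when the stepsize is small enough [1], [2]. We study only the equilibrium.

A scenario comes with a *label* $(v^\star,q^\star)$, its ORPF solution, where $q^\star\in\mathcal Q$. The label determines $\hat v=v^\star-Xq^\star$. A *state* of the scenario is a pair $(v,q)$ with $v-v^\star=X(q-q^\star)$. A *data set* is a list of $K$ labels with probabilities $p_k>0$, equal to $1/K$ unless we call the data weighted. For a data set, or any distribution of labels, define

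$$\mathcal E(\phi)=\big(\mathbb E\,\|q^\sharp-q^\star\|_X^2\big)^{1/2},\qquad \mathcal E^\star=\inf_{\phi\text{ admissible}}\mathcal E(\phi).$$

Thus $\mathcal E^\star$ measures data inconsistency by its unavoidable effect in closed loop.

On a radial feeder, $\|q^\sharp-q^\star\|_X^2$ is the sum over the lines of reactance times squared error in reactive flow. It is proportional to the excess power loss when the ORPF minimizes the quadratic loss used in [1], its constraints are inactive, and all lines have the same resistance-to-reactance ratio.

A training procedure has *ratio* $c$ on a network if, for all limits $\mathcal Q$, all data sets and every tolerance $\eta>0$, it returns admissible curves with $\mathcal E(\phi)\le c\,\mathcal E^\star+\eta$. It is *separate* if $\phi_n$ depends on the data only through the multiset

$$\mathcal D_n=\{(v^\star_{nk},q^\star_{nk})\}_{k=1}^K .$$

A separate procedure may use $X$ and the limits.

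The network enters our bounds through

$$\kappa=\min\{\lambda:\ D\preceq X\preceq\lambda D\ \text{ for some diagonal }D\succ0\}.$$

Replacing $(v,q)$ by $(D^{-1/2}v,D^{1/2}q)$, with $D\succ0$ diagonal, preserves admissibility and $\mathcal E$. A suitable $D$, which can be found by semidefinite programming, gives

$$\kappa^{-1/2}I\preceq X\preceq\kappa^{1/2}I. \tag{1}$$

**Remark II.1** *(Values of $\kappa$):* We have $\kappa=1$ exactly when $X$ is diagonal. For DERs on unit laterals behind a common line of reactance $\Lambda$, we have $X=I+\Lambda\mathbf 1\mathbf 1^\top$. Averaging $D$ over permutations shows that $\kappa=1+C\Lambda$. For a uniform line with a DER at every bus, $X^{-1}$ is tridiagonal, so scaling it to unit diagonal is optimal [17]. The extreme eigenvalues are then $1\pm\cos\frac{\pi}{2C}$, and $\kappa=\cot^2\frac{\pi}{4C}$. •

**Remark II.2** *(Arbitrary labels are ORPF solutions):* Take a radial feeder with positive resistances and any finite list of labels. Attach a load bus to each DER bus, which leaves $X$ unchanged, and let it consume reactive power $q_n^\star$. With no other reactive loads, the quadratic loss is minimized at $q=q^\star$. The resistance matrix is invertible, so the active injections can be chosen to produce $v^\star$. Multiplying all labels and reactive limits by a small constant meets the voltage limits and changes no ratio. Hence the examples below can be realized as ORPF data. •

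## III. Training the Equilibrium Functions Separately

The procedure of [1] minimizes $\sum_k|q^\star_{nk}-\phi_n(v^\star_{nk})|^2$ over admissible curves. It has no finite ratio.

**Proposition III.1** *(Failure of least squares):* Let $C=1$ and $X=1$. For every even $K\ge4$ there are limits and a data set of size $K$ on which every least-squares minimizer satisfies $\mathcal E(\phi)>0$ and $\mathcal E(\phi)\ge\frac12\sqrt{K-2}\;\mathcal E^\star$.

Least squares charges a steep curve for large vertical residuals, although feedback removes most of them. The following alternative treats the two coordinates alike.

Suppose that the voltage labels of each DER $n$ are distinct and lie in $(v_{\min,n},v_{\max,n})$. Sort its voltages and its reactive powers independently, in opposite orders:

$$\bar v_{n1}<\dots<\bar v_{nK},\qquad \bar q_{n1}\ge\dots\ge\bar q_{nK}.$$

The *sorted curve* $\phi_n^{\rm s}$ interpolates linearly through

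$$(v_{\min,n},q_{\max,n}),\ (\bar v_{n1},\bar q_{n1}),\ \dots,\ (\bar v_{nK},\bar q_{nK}),\ (v_{\max,n},q_{\min,n}),$$

and is constant outside this range. It is admissible. Its two end points are pseudo data points in the sense of [1].

**Proposition III.2** *(Guarantee for sorting):* For every $X\succ0$ the following hold.

1. On every data set as above, $\mathcal E(\phi^{\rm s})\le(1+\sqrt{2\kappa})\,\mathcal E^\star$.
2. Let the labels have a distribution under which each $v_n^\star$ is atomless and lies in $(v_{\min,n},v_{\max,n})$. Train $\phi^{\rm s}$ on $K$ independent samples, and evaluate $\mathcal E$ and $\mathcal E^\star$ under the distribution. Then

$$\big(\mathbb E\,\mathcal E(\phi^{\rm s})^2\big)^{1/2}\le(1+\sqrt{2\kappa})\,\mathcal E^\star+\sqrt{\frac{A}{K+1}},$$

where $A=\sum_n(v_{\max,n}-v_{\min,n})(q_{\max,n}-q_{\min,n})$.

The sampling term depends neither on the network nor on a slope bound. The next result shows that the factor $\sqrt\kappa$ is caused by separation itself.

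**Proposition III.3** *(Lower bound on every network):* Let $X\succ0$ and $c<\frac12\sqrt{1+\kappa}$. There are limits, a number $\alpha>0$, and two data sets with distinct voltage labels at each DER such that:

1. the two data sets have the same $\mathcal D_n$ for every $n$;
2. $\mathcal E^\star\le\alpha$ on both;
3. every admissible $\phi$ has $\mathcal E(\phi)\ge c\alpha$ on at least one of them.

Consequently, no separate procedure has ratio below $\frac12\sqrt{1+\kappa}$.

Since $1+\sqrt{2\kappa}\le\sqrt3\sqrt{1+\kappa}$, the guarantee for sorting is within a factor $2\sqrt3$ of the best separate guarantee. The same sorted curves achieve this on all networks at once.

## IV. Training the Equilibrium Functions Jointly

A joint procedure knows which labels at different DERs belong to the same scenario. We use this to move each label to a nearby state of its scenario, and then pass the curves near the moved points.

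Assume the normalization (1) and set

$$\gamma=\tfrac12\big(\kappa^{1/4}-\kappa^{-1/4}\big).$$

The variables are $q_k\in\mathcal Q$ and $\rho_{nk}\ge0$. Write

$$e_k=q_k-q_k^\star,\qquad v_k=v_k^\star+Xe_k,\qquad d_k=\tfrac12(X-I)e_k .$$

Consider the program

$$
\begin{aligned}
J=\min\ &\sum_kp_k\Big(\|e_k\|_X^2+\frac1\gamma\sum_n\rho_{nk}\Big)\\
\text{s.t. }\ &(v_{nk}-v_{nl})(q_{nk}-q_{nl})+(d_{nk}-d_{nl})^2\le\big(\sqrt{\rho_{nk}}+\sqrt{\rho_{nl}}\big)^2\quad\forall n,k,l .
\end{aligned}\tag{2}
$$

If $\gamma=0$, we fix $\rho=0$ and omit its cost.

The quadratic part of the left side of each constraint is $\frac14[(X+I)(e_k-e_l)]_n^2$, which is convex. The right side is $\rho_{nk}+\rho_{nl}+2\sqrt{\rho_{nk}\rho_{nl}}$, which is concave. Hence (2) is a second-order cone program with $O(CK^2)$ constraints.

Given a solution and a tolerance $\eta>0$, put $\rho'_{nk}=\rho_{nk}+\eta^2/C$ and define

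$$\phi_n(v)=\max\Big\{q_{\min,n},\ \max_{k:\,v_{nk}>v}\Big(q_{nk}-\frac{\rho'_{nk}}{v_{nk}-v}\Big)\Big\}, \tag{3}$$

where an empty maximum is $-\infty$.

**Proposition IV.1** *(Guarantee for joint convex training):* For every $X\succ0$ and every weighted data set, the curves (3) are admissible and

$$\mathcal E(\phi)\le\sqrt{(1+\gamma)J}+\eta\le(1+\gamma)\,\mathcal E^\star+\eta .$$

The program also bounds the data inconsistency from both sides:

$$\sqrt{J/(1+\gamma)}\le\mathcal E^\star\le\sqrt{(1+\gamma)J}.$$

For a diagonal network it is exact and splits into one problem per DER. This gives a second separate procedure.

**Corollary IV.2** *(The price of separation within a factor two):* Normalize as in (1), and then apply (2)–(3) as if the network matrix were $I$. This procedure is separate and has ratio $\sqrt\kappa$. Hence, on every network, the infimum of the ratios of separate procedures lies in $[\frac12\sqrt{1+\kappa},\sqrt\kappa\,]$.

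For example, on a uniform line with 100 DERs, no separate procedure has ratio below $63$, whereas (2)–(3) has ratio at most $6.6$. The loss that remains in joint training is computational.

**Proposition IV.3** *(Optimality of the exponent $1/4$):* Let $0<\nu<1/4$. There are radial feeders with arbitrarily large $\kappa$, and with a number of DERs depending only on $\nu$, on each of which the following problem is NP-hard. Given rational limits, rational weighted data and a rational number $\alpha^2>0$, distinguish

$$\mathcal E^\star\le\alpha\qquad\text{from}\qquad\mathcal E^\star\ge2\kappa^{1/4-\nu}\alpha .$$

Unless P = NP, no polynomial-time procedure whose curves can be evaluated in polynomial time has ratio $\kappa^{1/4-\nu}$ on weighted data for these feeders.

**Remark IV.4** *(Scope):* The lower bounds concern worst-case data, and the ratio on a particular data set can be much smaller. Proposition III.3 holds on every network, while Proposition IV.3 concerns particular feeders. The upper bounds transfer to the Euclidean error with an extra factor $(\lambda_{\max}(X)/\lambda_{\min}(X))^{1/2}$, but we do not claim sharpness for that error. As in [1], slopes are unrestricted, and steep curves require a small controller stepsize. •

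## V. Conclusions

For linearized grids and the reactance-weighted error, fitting each equilibrium function to its own data costs a worst-case factor of order $\kappa^{1/2}$. Sorting attains this order without a network model, whereas least squares does not. Joint convex training reduces the order to $\kappa^{1/4}$, and this exponent cannot be improved in polynomial time unless P = NP. We have not tested the procedures numerically. The exact constants, prescribed slope limits and the AC model remain open.

## Appendix A. Technical Lemmas

For an admissible curve define

$$F_n(a,b)=\sup_{v\in\mathbb R}\,(v-a)(\phi_n(v)-b).$$

This gap is nonnegative, and by monotonicity it vanishes on the graph of $\phi_n$.

**Lemma A.1** *(Distance from a state to the equilibrium):* Let $(v,q)$ be a state of a scenario, let $\delta v,\delta q\in\mathbb R^C$, and put $F=\sum_nF_n(v_n+\delta v_n,\,q_n+\delta q_n)$. Then

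$$\|q^\sharp-q\|_X^2\le\|\delta q\|_X^2+\|\delta v\|_{X^{-1}}^2+2F .$$

If $\delta v=\delta q=0$, then $\|q^\sharp-q\|_X^2\le F$.

*Proof.* Put $z=X^{1/2}(q^\sharp-q)$, $a=X^{1/2}\delta q$ and $b=X^{-1/2}\delta v$. Since $v^\sharp-v=X(q^\sharp-q)$,

$$(z-a)^\top(z-b)=(q^\sharp-q-\delta q)^\top(v^\sharp-v-\delta v)\le F .$$

This gives the second claim. The first follows from the identity

$$2(z-a)^\top(z-b)=\|z\|^2-\|a\|^2-\|b\|^2+\|z-a-b\|^2 .\qquad∎$$

**Lemma A.2** *(Equal marginals with unequal energies):* Let $0<\lambda<\kappa$. There are independent, bounded, integer-valued random vectors $a,b$ with rational probabilities such that:

- $a$ has the law of $-a$, and $b$ has the law of $-b$;
- $a_n$ and $b_n$ have the same law for each $n$;
- $\mathbb E\|b\|_X^2>\lambda\,\mathbb E\|a\|_X^2>0$.

*Proof.* Fix $\lambda<\lambda'<\kappa$. The affine set $\{(X-D,\lambda'D-X):D\text{ diagonal}\}$ contains no pair of positive definite matrices. By separation there are $Q,P\succeq0$, not both zero, such that

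$$\operatorname{tr}Q(X-D)+\operatorname{tr}P(\lambda'D-X)\le0$$

for all diagonal $D$. Hence $Q$ and $\lambda'P$ have the same diagonal, both are nonzero, and $\operatorname{tr}QX\le\operatorname{tr}PX$. Centered Gaussian vectors with covariances $Q$ and $\lambda'P$ therefore have the three listed properties.

Apply to every coordinate the same odd rounding map onto a finite, equally spaced grid. Symmetry and equality of marginals are preserved. The strict inequalities are preserved if the grid is fine and wide enough. Rescale the grid to the integers.

The pairs of laws on this grid with the first two properties form a rational polytope. Its rational points are dense, so a nearby rational pair also has the third property. Draw $a$ and $b$ independently from that pair. ∎

The last lemma is a special case of the main theorem of Guruswami and Lee.

**Lemma A.3** *(Rainbow-colorable hypergraphs [16]):* For every integer $h\ge2$ there is $\beta\in(0,1]$ such that the following cases are NP-hard to distinguish. The input is a $2h$-uniform hypergraph with rational probability weights on its vertices and on its edges.

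- **Yes:** the vertices can be colored with $h$ colors so that every edge contains every color.
- **No:** every vertex set of weight at least $1/2$ contains edges of total weight at least $\beta$.

## Appendix B. Proofs of Propositions

### Proof of Proposition III.1

Write $K=2m+2$, and let $\mathcal Q=[-1,1]$ and $\delta=1/(2\sqrt m)$. Take the following labels:

- $(-2,0)$ and $(2,0)$;
- $m$ labels with $q^\star=-1$ and distinct voltages in $(-\delta,0)$;
- $m$ labels with $q^\star=1$ and distinct voltages in $(0,\delta)$.

For a nonincreasing curve, the values $y_k=\phi(v_k^\star)$ satisfy $\sum_ky_kq_k^\star\le0$. Therefore

$$\sum_k(q_k^\star-y_k)^2\ge\sum_k(q_k^\star)^2+\sum_ky_k^2 .$$

Every minimizer thus has $y=0$ and vanishes on $[-2,2]$. All values $\hat v=v^\star-q^\star$ lie in that interval. So $q^\sharp=0$ in every scenario, and $\mathcal E(\phi)^2=2m/K$.

Now use the curve $-v/\delta$, clipped to $[-1,1]$. In the $2m$ central scenarios, $|v^\sharp|\le\delta$. Indeed, $v^\sharp>\delta$ would give $q^\sharp=-1\le q^\star$ and hence $v^\sharp\le v^\star<\delta$. The other side is symmetric. The error is thus at most $2\delta$ in these scenarios and at most $1$ in the other two. Hence $(\mathcal E^\star)^2\le(8m\delta^2+2)/K=4/K$, which proves the claim. ∎

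### Proof of Proposition III.2

Sorting commutes with the normalization (1), and $A$ is invariant under it, so assume (1). Fix any admissible $\phi'$. Let $(v_k,q_k)$ be its equilibria and put $e_k=q_k-q_k^\star$.

*Part 1.* For each $n$, the points $(v_{nk},q_{nk})$ lie on a nonincreasing curve. There is therefore a bijective ranking $j_n(k)$ of the scenarios along which $v_{nk}$ is nondecreasing and $q_{nk}$ is nonincreasing. Define

$$\delta v_{nk}=\bar v_{n,j_n(k)}-v_{nk},\qquad\delta q_{nk}=\bar q_{n,j_n(k)}-q_{nk}.$$

By the rearrangement inequality, sorting two lists in the same order does not increase their Euclidean distance. Apply this to each coordinate and sum over $n$:

$$\sum_k\|\delta q_k\|^2\le\sum_k\|e_k\|^2,\qquad\sum_k\|\delta v_k\|^2\le\sum_k\|Xe_k\|^2 .$$

With (1), this gives

$$\sum_k\big(\|\delta q_k\|_X^2+\|\delta v_k\|_{X^{-1}}^2\big)\le2\kappa\sum_k\|e_k\|_X^2. \tag{4}$$

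The shifted points lie on the sorted curves, so Lemma A.1 applies with $F=0$. The equilibria of $\phi^{\rm s}$ are thus within root-mean-square distance $\sqrt{2\kappa}\,\mathcal E(\phi')$ of those of $\phi'$. Use the triangle inequality and take the infimum over $\phi'$.

*Part 2.* Draw $K+1$ independent labels and form $\bar v,\bar q,\delta v,\delta q$ from all of them. Inequality (4) still holds. Put $\bar v_{n0}=v_{\min,n}$ and $\bar v_{n,K+2}=v_{\max,n}$. Let $\phi^{(k)}$ be the sorted curves trained without label $k$.

Deleting one entry from a sorted list gives a list that interlaces with the original. Hence each point $(\bar v_{nj},\bar q_{nj})$ lies in the rectangle spanned by two consecutive interpolation points of $\phi_n^{(k)}$. That rectangle has width at most $\bar v_{n,j+1}-\bar v_{n,j-1}$.

Outside the rectangle, the product defining $F_n(\bar v_{nj},\bar q_{nj})$ is nonpositive. Inside it, the curve is the descending diagonal. After rescaling to the unit square, the product is $(x-x_0)(1-x-y_0)\le1/4$, where $x_0,y_0\in[0,1]$. So for every $k$, the gap relative to $\phi_n^{(k)}$ satisfies

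$$F_n(\bar v_{nj},\bar q_{nj})\le\tfrac14(\bar v_{n,j+1}-\bar v_{n,j-1})(q_{\max,n}-q_{\min,n}).$$

The right sides sum over $n$ and $j$ to at most $A/2$.

Let $q^{(k)}$ be the equilibrium of $\phi^{(k)}$ in scenario $k$. Since each $j_n$ is a bijection, Lemma A.1 and (4) give

$$\sum_{k=1}^{K+1}\|q^{(k)}-q_k\|_X^2\le2\kappa\sum_{k=1}^{K+1}\|e_k\|_X^2+A .$$

By exchangeability, each term on the left has expectation at most $2\kappa\,\mathcal E(\phi')^2+A/(K+1)$. Label $k$ is independent of $\phi^{(k)}$, so $\mathbb E\|q^{(k)}-q_k^\star\|_X^2=\mathbb E\,\mathcal E(\phi^{\rm s})^2$. The triangle inequality and the infimum over $\phi'$ finish the proof. ∎

### Proof of Proposition III.3

Choose $0<\lambda<\kappa$ with $\frac12\sqrt{1+\lambda}>c$. Take $a,b$ from Lemma A.2, with entries bounded in absolute value by $B$. Put $\alpha^2=\mathbb E\|a\|_X^2$ and $\mathcal Q=[-2B,2B]^C$. Choose $G$ so large that every entry of $X(q-q')$ is less than $G/8$ in absolute value for all $q,q'\in\mathcal Q$.

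Let $\ell$ be uniform on $\{1,\dots,M\}$ and independent of $(a,b)$. The two data sets are

$$
\begin{aligned}
\text{I:}\quad&v^\star=G\big(M(a-b)+\ell\mathbf 1\big),&q^\star&=-a,\\
\text{II:}\quad&v^\star=G\big(M(b-a)+\ell\mathbf 1\big),&q^\star&=-b .
\end{aligned}
$$

The probabilities are rational, so repeating labels makes the weights equal. Since $(a_n,b_n)$ has the law of $(b_n,a_n)$, the multisets $\mathcal D_n$ agree.

Match equal entries of these multisets, and perturb matched voltages by the same amount, less than $G/8$, to make the voltages distinct. Property 1 is preserved. For any admissible curves, each equilibrium voltage is within $G/4$ of its unperturbed label.

*Property 2.* On data set I, the zero curves have error vector $a$. On data set II, use staircases that equal $-u$ on

$$[\,G(Mu+\tfrac34),\ G(Mu+M+\tfrac14)\,]$$

for each integer $|u|\le2B$, joined linearly and extended by constants. They give $q^\sharp=a-b$, so the error vector is again $a$.

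*Property 3.* Fix an admissible $\phi$. Pair the outcome $(a,b,\ell)$ of I with the outcome $(-a,-b,\ell)$ of II. This pairing preserves probabilities. Paired scenarios have the same unperturbed voltage, and their reactive labels are $-a$ and $b$. If their equilibria are $q^{\rm I}$ and $q^{\rm II}$, their error vectors differ by

$$a+b+q^{\rm I}-q^{\rm II}.$$

Both $q_n^{\rm I}$ and $q_n^{\rm II}$ are values of $\phi_n$ in the same window of radius $G/4$. For fixed $(a,b)$, the windows for different $\ell$ are disjoint. Monotonicity gives $\sum_\ell|q_n^{\rm I}-q_n^{\rm II}|\le4B$, and so $\mathbb E|q_n^{\rm I}-q_n^{\rm II}|^2\le16B^2/M$.

The vectors $a$ and $b$ are independent and centered, so $\mathbb E\|a+b\|_X^2>(1+\lambda)\alpha^2$. By the triangle inequality,

$$\mathcal E_{\rm I}(\phi)+\mathcal E_{\rm II}(\phi)\ge\sqrt{1+\lambda}\,\alpha-4B\sqrt{C\lambda_{\max}(X)/M}.$$

For large $M$, chosen independently of $\phi$, the right side exceeds $2c\alpha$.

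A separate procedure returns the same curves on both data sets. Letting its tolerance tend to zero shows that its ratio is at least $c$. ∎

### Proof of Proposition IV.1

*Upper bound on $J$.* Take the equilibria $(v_k,q_k)$ of any admissible $\phi'$, and set $\rho_{nk}=d_{nk}^2$. The products $(v_{nk}-v_{nl})(q_{nk}-q_{nl})$ are nonpositive, so this choice is feasible in (2).

By (1), every eigenvalue $\lambda$ of $X$ satisfies $(\lambda-1)^2/(4\lambda)\le\gamma^2$. Hence $\|d_k\|^2\le\gamma^2\|e_k\|_X^2$. Taking the infimum over $\phi'$ gives

$$J\le(1+\gamma)(\mathcal E^\star)^2 .$$

*Admissibility.* Now take a solution of (2). Fix $n$ and omit it from the notation. Each hyperbola in (3) is decreasing, lies below $q_k\le q_{\max}$, and tends to $-\infty$ as $v\uparrow v_k$. Where it exceeds $q_{\min}$, its slope is at most $(q_{\max}-q_{\min})^2/\rho_k'$ in absolute value. So (3) is a finite maximum of admissible curves, and is admissible.

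*The gap at $(v_l,q_l)$ is at most $\rho'_l$.* We must show that $(v-v_l)(\phi(v)-q_l)\le\rho_l'$ for all $v$. This is trivial for $v=v_l$ and immediate from (3) for $v<v_l$.

Let $v>v_l$. For every $k$ with $v_k>v$, the constraint in (2) and the Cauchy–Schwarz inequality give

$$q_k-q_l\le\frac{\big(\sqrt{\rho'_k}+\sqrt{\rho'_l}\big)^2}{v_k-v_l}\le\frac{\rho'_k}{v_k-v}+\frac{\rho'_l}{v-v_l}.$$

Also $q_{\min}\le q_l$. Every term in (3) is therefore at most $q_l+\rho'_l/(v-v_l)$, as required.

*Closed-loop error.* Each $(v_k,q_k)$ is a state of scenario $k$. By Lemma A.1,

$$\|q_k^\sharp-q_k\|_X^2\le\sum_n\rho_{nk}+\eta^2 .$$

The triangle and Cauchy–Schwarz inequalities now give

$$\mathcal E(\phi)\le\Big(\sum_kp_k\|e_k\|_X^2\Big)^{1/2}+\Big(\sum_{k,n}p_k\rho_{nk}\Big)^{1/2}+\eta\le\sqrt{(1+\gamma)J}+\eta .\qquad∎$$

### Proof of Corollary IV.2

Fix admissible curves and a label. Let $e$ and $e'$ be the equilibrium errors in reactive power for the matrices $X$ and $I$, respectively. Both equilibria lie on the curves, so

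$$(e-e')^\top(Xe-e')\le0 .$$

An inequality $(z-a)^\top(z-b)\le0$ places $z$ in the ball with diameter $[a,b]$. It therefore implies $\|z\|\le\frac12\|a+b\|+\frac12\|a-b\|$. Apply this with

$$(z,a,b)=(X^{1/2}e,\ X^{1/2}e',\ X^{-1/2}e')\quad\text{and}\quad(z,a,b)=(e',\ e,\ Xe).$$

By (1), $\|X^{1/2}\pm X^{-1/2}\|\le\kappa^{1/4}\pm\kappa^{-1/4}$. The two choices give

$$\|e\|_X\le\kappa^{1/4}\|e'\|,\qquad\|e'\|\le\kappa^{1/4}\|e\|_X .$$

For the matrix $I$, program (2) splits over the DERs, and Proposition IV.1 gives $\mathcal E_I(\phi)\le\mathcal E_I^\star+\eta$. Hence $\mathcal E(\phi)\le\sqrt\kappa\,\mathcal E^\star+\kappa^{1/4}\eta$, where $\eta$ is arbitrary. The lower bound is Proposition III.3. ∎

### Proof of Proposition IV.3

The data will force one unit of reactive error, which is passed through $T$ layers of a hypergraph. A small vertex cover keeps the error concentrated in few scenarios. Without one, the error spreads and is costly to remove.

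*The feeder.* Fix an integer $h$ with $h^{4\nu}>64$, and an integer $T\ge1$ to be chosen later. Put

$$r=2h,\qquad C=r+1,\qquad\Lambda=h^{2T},\qquad X=I+\Lambda\mathbf 1\mathbf 1^\top .$$

By Remark II.1, this is a radial feeder with $\kappa=1+C\Lambda$. For an error vector $e=q-q^\star$, write $m=\mathbf 1^\top e$. Then

$$\|e\|_X^2=\|e\|^2+\Lambda m^2,\qquad Xe=e+\Lambda m\mathbf 1 .$$

*The scenarios.* Take a hypergraph from Lemma A.3, with vertex weights $\pi$ and edges $f=(f_1,\dots,f_r)$ of weights $\mu(f)$. A *word* $\omega$ is a sequence of vertices, and $\pi(\omega)$ is the product of their weights. Create the following scenarios.

- One *root*, of level $0$ and weight $1$.
- For each word $\omega$ of length $j<T$ and each edge $f$, one *split* $(\omega,f)$ and $r$ *links* $(\omega,f,i)$, $1\le i\le r$. Each has level $j$ and weight $h^j\pi(\omega)\mu(f)$. The link $(\omega,f,i)$ *enters* the word $\omega f_i$.
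- For each word $\omega$ of length $T$, one *leaf*, of level $T$ and weight $h^T\pi(\omega)$.

We call the weighted sum of the $\|e\|_X^2$ the *cost*. It equals $\mathcal E^2$ times the total weight.

*The labels.* At each DER, every scenario is placed in a *slot* or on one of two *rails*. A slot has a left and a right position.

- DER $i\le r$ has a slot for each pair $(\omega,f)$, with the link $(\omega,f,i)$ on the left and the split $(\omega,f)$ on the right. Leaves go on its top rail. The root and all other links go on its bottom rail.
- DER $C$ has a slot for each word $\omega$ of length at most $T$. On the left are the links entering $\omega$, or the root if $\omega$ is empty. On the right are the splits $(\omega,f)$, or the leaf if $\omega$ has length $T$.

Number the slots of each DER by $z=1,2,\dots$, and let $Z$ exceed all these numbers. Set $\mathcal Q=[-4Z,0]^C$ and assign labels as follows.

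| Position | $v^\star$ | $q^\star$ |
|---|---|---|
| top rail | $0$ | $0$ |
| slot $z$, left | $10\Lambda z$ | $-4z$ |
| slot $z$, right | $10\Lambda z+\Lambda$ | $-4z$ |
| bottom rail | $10\Lambda Z$ | $-4Z$ |

There are two exceptions, both at DER $C$. For the empty word, the right reactive label is $-4z+1$. For words of length $T$, the right voltage label is $10\Lambda z+\sqrt\Lambda$. For fixed $h$ and $T$, the construction takes polynomial time.

*The Yes case.* Some color class $S$ has $\pi(S)\le1/h$, and it meets every edge. Choose $i(f)$ with $f_{i(f)}\in S$. Let $y_\omega=1$ if all letters of $\omega$ lie in $S$, which includes the empty word, and let $y_\omega=0$ otherwise. Prescribe the following errors, with all unlisted entries zero:

$$
\begin{array}{ll}
\text{link }(\omega,f,i):&e_i=-e_C=y_{\omega f_i},\\
\text{split }(\omega,f):&e_{i(f)}=-e_C=y_\omega,\\
\text{leaf }\omega:&e_C=-2y_\omega/\sqrt\Lambda .
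\end{array}
$$

We check that the resulting states lie on admissible curves. Reactive errors are at most $1$ in absolute value. Voltage errors equal the reactive errors except in leaves, where they are at most $4\sqrt\Lambda\le\Lambda$ in absolute value. So different slots and rails remain correctly ordered, and $q$ is constant on each rail. Within slots there are three cases.

- At DER $i\le r$, the right point keeps the larger voltage, and its reactive power is no larger than that of the left point.
- At DER $C$, if $\omega$ is shorter than $T$ or $y_\omega=0$, all points of the slot have the same reactive power.
- At DER $C$, if $\omega$ has length $T$ and $y_\omega=1$, the links move to $(-1,-1)$ relative to the left label. The leaf moves to $(-\sqrt\Lambda-2/\sqrt\Lambda,\,-2/\sqrt\Lambda)$, which is to their left and above them.

Linear interpolation therefore gives admissible curves, and by uniqueness the prescribed states are their equilibria. Since $h\pi(S)\le1$, each level $j<T$ costs at most $2C$, and the leaves cost at most $8$. Thus

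$$\text{cost}\le2CT+8. \tag{5}$$

*The No case.* Fix any admissible curves and put $\theta_j=\frac12(2r)^{-j}$. Call a scenario of level $j$ *cheap* if its equilibrium error satisfies

$$\|e\|_X<\sqrt\Lambda\,\theta_j/(4r).$$

In a cheap scenario, $|m|<\theta_j/(4r)$. Each voltage error is at most $\sqrt{1+\Lambda}\,\|e\|_X<\Lambda\theta_{j+1}$ in absolute value. This is less than $\Lambda/2$ at all levels, and less than $\sqrt\Lambda/2$ when $j\ge T-1$.

Two cheap scenarios on opposite sides of a slot therefore keep their voltage order. At the DER that owns the slot, monotonicity gives

$$e^{\rm right}\le e^{\rm left}, \tag{6}$$

improved to $e^{\rm right}\le e^{\rm left}-1$ in the slot of the empty word at DER $C$.

Errors are nonpositive on a top rail and nonnegative on a bottom rail. Hence

$$e_C\le m\ \text{ in the root},\qquad e_i+e_C\le m\ \text{ in a link }(\omega,f,i),\qquad e_C\ge m\ \text{ in a leaf}. \tag{7}$$

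Call the empty word *active* if the root is cheap. Call a word of length $j\ge1$ active if some cheap link entering it has $e_C\le-\theta_j$. By (6) and (7), if $\omega$ is active and has length $j$, every cheap scenario on the right of its slot at DER $C$ has $e_C\le-\theta_j$. This has two consequences.

(a) The leaf of an active word is not cheap. Otherwise (7) would give $m\le-\theta_T$.

(b) Let $\omega$ be active, of length $j<T$, and let $f$ be an edge such that no $\omega f_i$ is active. Then the split $(\omega,f)$ and its $r$ links are not all cheap. Otherwise, link $i$ would have

$$e_i\le m-e_C<\frac{\theta_j}{4r}+\theta_{j+1}=\frac{3\theta_j}{4r}.$$

By (6), the same bound would hold for each $e_i$, $i\le r$, in the split. The split would then have $m<-\theta_j/4$, contradicting its cheapness.

We claim that, at some level $j\le T$, the scenarios that are not cheap have total weight at least $\frac\beta2(h/4)^j$. This is clear if the root is not cheap. Otherwise, let $a_j$ be the $\pi$-weight of the active words of length $j$, so that $a_0=1$. If $a_T\ge4^{-T}$, the claim follows from (a).

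In the remaining case, some $j<T$ has $a_j\ge4^{-j}$ and $a_{j+1}<4^{-j-1}$. For a word $\omega$ of length $j$, let $U_\omega$ be the set of vertices $u$ for which $\omega u$ is not active. By Markov's inequality, the words with $\pi(U_\omega)<1/2$ have weight less than $\frac12 4^{-j}$. So active words of total weight at least $\frac12 4^{-j}$ have $\pi(U_\omega)\ge1/2$. Each such $U_\omega$ contains edges of weight at least $\beta$, and (b) proves the claim.

It follows that

$$\text{cost}\ge\frac\beta2\Big(\frac h4\Big)^j\frac{\Lambda\theta_j^2}{16r^2}=\frac{\beta\,h^{2T}}{128r^2(64h)^j}\ge\frac{\beta}{128r^2}\Big(\frac h{64}\Big)^T. \tag{8}$$

*The gap.* We have $\kappa^{1/2-2\nu}\le\sqrt{2C}\,h^{(1-4\nu)T}$ and $h^{4\nu}>64$. For all sufficiently large $T$, the ratio of the bounds (8) and (5) therefore exceeds $4\kappa^{1/2-2\nu}$. Take $\alpha^2$ to be $2CT+8$ divided by the total weight. This proves the stated NP-hardness, and $\kappa\to\infty$ as $T\to\infty$.

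Finally, the error of given curves on this feeder can be computed to any required accuracy by nested bisection. For fixed $m$, each $e_n(m)$ is the zero of

$$e_n+q_n^\star-\phi_n(v_n^\star+e_n+\Lambda m),$$

and the equilibrium value of $m$ is the zero of $m-\sum_ne_n(m)$. Both functions increase with slope at least one. A polynomial-time procedure with ratio $\kappa^{1/4-\nu}$, run with a tolerance below $\alpha/2$, would thus distinguish the two cases. ∎
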